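\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}

\title{\bf Active Estimation of Probabilities with Greedy Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
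\maketitle

\begin{abstract}
This paper establishes convergence rates for the greedy Bayesian strategy that estimates the probability that an unknown function exceeds a threshold. The strategy is known as stepwise uncertainty reduction or myopic active surveying, and previous theory gave only its consistency. With exact evaluations, we show that its Bayes risk never exceeds that of Monte Carlo, whatever the prior. Its worst-case risk after $n$ evaluations is exactly $1/(4(1+\sqrt n)^2)$, the same as for the Bayes optimal strategy. For Mat\'ern priors of smoothness $\nu$ on $[0,1]^d$, it attains the optimal adaptive rate $n^{-1-2\nu/(d-\min\{\nu,1\})}$ whenever $\nu<1$ or $d\ge2\nu+1$, and the rate $n^{-2}$ otherwise, up to logarithms. With noisy evaluations, its worst-case rate over Gaussian priors deteriorates to $1/\sqrt{\log n}$. The main technical step is an inequality, valid for arbitrary designs, which shows that a small posterior variance cannot be due to cancellation among many uncertain labels.
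\end{abstract}

\noindent{\it Keywords:} active learning; stepwise uncertainty reduction; probability of failure; Gaussian processes; oracle inequality

\section{Introduction}

Many learning problems ask for a single proportion, such as the fraction of a population in some class, the error rate of a trained model, or the probability that a simulated system fails. The proportion can always be estimated by labeling $n$ random inputs, with a mean squared error of order $1/n$. When labels are expensive, one hopes to do better by choosing the inputs sequentially.

The natural Bayesian method puts a prior on the function that generates the labels, and evaluates it at the input which minimizes the expected posterior variance of the proportion. This rule is called \emph{stepwise uncertainty reduction} (SUR) in the literature on computer experiments \citep{bect2012,chevalier2014} and myopic \emph{active surveying} in machine learning \citep{garnett2012}. Although its purpose is to improve on Monte Carlo, it has remained open, to our knowledge, whether it does so, or indeed whether it converges at any specified rate.

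Two features make the rule hard to analyze. The target is a discontinuous functional, so the design depends on the observed values and can be very irregular. The target is also an integral, so errors in different regions can offset one another, and the rule has no explicit incentive to learn the individual labels. We deal with both difficulties and prove the following, stated informally:
\begin{quotation}
\noindent\textit{With exact evaluations, greedy variance reduction is at least as accurate as Monte Carlo under every prior. Under Mat\'ern priors it is polynomially more accurate, and in sufficiently high dimension no sequential strategy has a better exponent.}
\end{quotation}
We also show that exactness matters: observation noise can slow the rule to a logarithmic rate on problems where a fixed design converges polynomially.

\subsection{Prior art}

\paragraph{Gaussian process designs.} \citet{bect2012} derived the rule as a one-step approximation to the Bayes optimal strategy, and \citet{chevalier2014} gave formulas that make it practical. The closest theoretical result is due to \citet{bect2019}, who proved consistency for continuous Gaussian priors on compact domains, with or without noise. Their argument rests on supermartingale convergence and gives no rate. Quantitative guarantees exist for other algorithms, which classify inputs using confidence bounds \citep{gotovos2013,bogunovic2016} or a known Lipschitz constant \citep{bernard2022}.

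\paragraph{Greedy active learning.} General guarantees for greedy policies rely on adaptive submodularity \citep{golovin2011} or on tests that are independent given the target \citep{chen2015}. For dependent tests, \citet{chen2017} change the objective. Greedy variance reduction for \emph{linear} functionals of a Gaussian field has been analyzed through submodularity, which is proved for graph priors by \citet{ma2013} and assumed by \citet{hubotter2024}. The design in those problems does not depend on the observed values.

\subsection{Related work}

For the integral of a Gaussian process, our rule becomes sequential Bayesian quadrature \citep{huszar2012}, for which a bound of order $1/n$ is known \citep{pronzato2023}. Estimation from a fixed grid in one dimension is the problem of approximating occupation times \citep{altmeyer2021}.

Several of our techniques come from other settings. \citet[Lemma 4.1]{klusowski2024} bound the gain of a greedy decision tree split from below by a squared risk, by averaging over an additive representation of the target. Our two gain inequalities use this argument, which has a counterpart in greedy approximation \citep{jones1992}. Bump functions are a standard tool in average-case complexity \citep{ritter2000}, and \citet{krieg2024} use them to relate integration and approximation errors for irregular designs. Sums of squares appear in the quadrature lower bounds of \citet{hinrichs2022}. Our occupation estimates follow the method of local nondeterminism \citep{berman1973}, and we control Hermite tails by noise sensitivity, as in \citet{klivans2008}.

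\subsection{Organization}

Section~\ref{sec:framework} sets up the problem and Section~\ref{sec:method} defines the strategies. Section~\ref{sec:main} treats exact evaluations, first for arbitrary priors and then for Mat\'ern priors. Section~\ref{sec:noise} treats noisy evaluations, and Section~\ref{sec:conclusion} lists what remains open. The supplementary material contains all proofs.

\section{Statistical framework}\label{sec:framework}

Let $(\calX,\mu)$ be a probability space and let $\xi:\calX\to\R$ be a jointly measurable random function, whose law is the prior. Given a threshold $T\in\R$, we wish to estimate
\[
\alpha\coloneqq\int Y(x)\,d\mu(x),\qquad Y(x)\coloneqq\mathbf 1(\xi(x)>T).
\]

\subsection{Evaluations and risk}

An evaluation at $x$ returns an observation $Z(x)$. It is \emph{exact} if $Z(x)=\xi(x)$, and \emph{noisy} if $Z(x)$ is $\xi(x)$ plus a fresh independent $N(0,\tau^2)$ variable. A \emph{strategy} chooses points $X_1,X_2,\dots$ so that $X_{n+1}$ is measurable with respect to $\calF_n$, the $\sigma$-algebra generated by the first $n$ evaluations and an independent random seed. It is \emph{non-adaptive} if the points depend only on the seed. A subscript $n$ on $\PP$, $\E$, $\Var$, $\Cov$, or $\sd$ denotes conditioning on $\calF_n$. The estimator, posterior variance, and risk are
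\[
\hat\alpha_n\coloneqq\E_n\alpha,\qquad V_n\coloneqq\Var_n(\alpha),\qquad R_n\coloneqq\E(\hat\alpha_n-\alpha)^2=\E V_n.
\]
Thus all risks in this paper are averaged over the prior.

\subsection{Gaussian priors}

If the prior is Gaussian, then so is the posterior, and it is given by the same formulas as for a fixed design \citep{bect2019}. We write $m_n$ and $k_n$ for its mean and covariance, and set $\sigma_n^2(x)\coloneqq k_n(x,x)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, the posterior density of $\xi(x)$ at the threshold is
\[
\rho_n(x)\coloneqq\frac{1}{\sigma_n(x)}\,\phi\Big(\frac{T-m_n(x)}{\sigma_n(x)}\Big),
\]
which we set to zero if $\sigma_n(x)=0$. Our fast rates concern the following model.

\begin{assumption}[Mat\'ern prior]\label{ass:matern}
The measure $\mu$ has a bounded density on $\calX=[0,1]^d$. The function $\xi$ is a continuous, centered, stationary Gaussian field on $\R^d$ with spectral density proportional to $(a^2+\|\omega\|^2)^{-\nu-d/2}$, where $a,\nu>0$.
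\end{assumption}

Under this assumption we put
\[
\beta\coloneqq\min\{\nu,1\},\qquad\kappa^*\coloneqq\frac{2\nu}{d-\beta}\in(0,\infty].
\]
We will also consider evaluations \emph{with derivatives}, which return $\xi(x)$ and all its partial derivatives of order less than $\nu$, without noise. For $\nu<1$, these are ordinary exact evaluations.

\section{Greedy variance reduction methodology}\label{sec:method}

\subsection{The SUR strategy}

The \emph{gain} of a point is the expected reduction in variance from evaluating there:
\[
G_n(x)\coloneqq\Var_n\big(\E(\alpha\mid\calF_n,Z(x))\big).
\]
By the law of total variance, every strategy satisfies
\begin{equation}\label{eq:recursion}
R_{n+1}=R_n-\E\,G_n(X_{n+1}).
\end{equation}

\begin{definition}[SUR strategy]
A strategy is a SUR strategy with accuracy $\theta\in(0,1]$ if $G_n(X_{n+1})\ge\theta\sup_xG_n(x)$ almost surely for all $n\ge0$.
\end{definition}

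The rule in the introduction has $\theta=1$. Smaller values allow for inexact optimization and for suprema that are not attained.

\subsection{Monte Carlo rules}

\begin{definition}[Monte Carlo rule]
A Monte Carlo rule draws a point $X^*$ from a fixed distribution $q$ and outputs a function $a^*$ of $(X^*,Z(X^*))$ such that $\E(a^*\mid\xi)=\alpha$. Its variance is $M\coloneqq\E(a^*-\alpha)^2$.
\end{definition}

The average of $n$ independent runs has risk $M/n$. Crude Monte Carlo takes $q=\mu$ and $a^*=Y(X^*)$, so that $M=\E[\alpha(1-\alpha)]$. The definition also covers importance sampling and control variates tuned to the prior.

\section{Main results}\label{sec:main}

\subsection{Oracle inequality}

The best point gains at least as much as a random point, and the gain of a random point is controlled by any unbiased estimate computed from it. This comparison can be iterated without loss.

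\begin{theorem}[Oracle inequality for SUR]\label{thm:oracle}
For any prior, any SUR strategy, and any Monte Carlo rule with variance $M<\infty$, we have for all $n\ge1$ that
\[
\frac1{R_n}\ge\frac1{R_0}+\frac{\theta n}{M+(1-\theta)R_0},
\]
where $1/0=\infty$. In particular, $R_n\le M/n$ when $\theta=1$.
\end{theorem}

\begin{corollary}[Exact worst-case risk]\label{cor:minimax}
With exact evaluations and $\theta=1$, every SUR strategy satisfies
\[
R_n\le\frac{1}{4(1+\sqrt n)^2},\qquad n\ge1.
\]
For each $n$, the right side is the supremum, over finite domains and priors, of the risk of the Bayes optimal strategy. Over Gaussian priors, that supremum is at least $1/(16n)$.
\end{corollary}

Planning ahead therefore yields no improvement in the worst case.

\begin{remark}
The proof of Theorem~\ref{thm:oracle} uses neither the form of $\alpha$ nor that of the observations. It applies to any square-integrable target that admits a Monte Carlo rule, such as an integral under a non-Gaussian prior, or a mean success probability with Bernoulli labels.
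\end{remark}

\subsection{Variance gain and label uncertainty}

To improve on Monte Carlo, we use the fact that most labels eventually become predictable. We measure the remaining label uncertainty by
\[
S_n\coloneqq\int s_n\,d\mu,\qquad s_n(x)\coloneqq\sd_n(Y(x)).
\]

\begin{lemma}[Variance gain]\label{lmm:gain}
If $Z(x)$ determines $\xi(x)$, then for any prior, every SUR strategy satisfies
\[
(R_n-R_{n+1})\,\E S_n^2\ge\theta R_n^2.
\]
\end{lemma}

We therefore need $S_n$ to be small, although the strategy only reduces $V_n$. The inequality $V_n\le S_n^2$ always holds, but it points the wrong way, and the posterior can have strong negative correlations. The next lemma is a converse for Mat\'ern priors. It places no condition on the design. From here on, $c$ and $C$ denote positive constants that may depend on the prior, $\mu$, $T$, and $\theta$, but not on $n$ or the strategy.

\begin{lemma}[Small risk implies small label uncertainty]\label{lmm:converse}
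Grant Assumption~\ref{ass:matern}, and consider either of the following settings:
\begin{enumerate}
\item[(a)] evaluations are exact, and $\kappa\coloneqq\min\{\kappa^*,1\}$;
\item[(b)] evaluations are with derivatives, $\nu<d$ is not an integer, and $\kappa\coloneqq\kappa^*$.
\end{enumerate}
Then, for every strategy and every $n\ge1$ with $R_n>0$,
\[
\E S_n^2\le C\,R_n^{\kappa/(1+\kappa)}\log^C(1/R_n).
\]
\end{lemma}

The proof uses the monotonicity of $\alpha$ in $\xi$. Adding a non-negative function that vanishes on the design leaves the data unchanged and moves all labels in the same direction, so its effect on $\alpha$ cannot cancel. In setting (b), bumps between the design points suffice. In setting (a), the posterior variance can be much larger than such bumps account for, for instance when the design lies close to a surface. We instead decompose $\sigma_n^2$ into localized sums of squares, one for each dyadic cube (Lemma~\ref{lmm:squares}).

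\subsection{Convergence rates}

Combining the two lemmas gives, up to logarithms, the recursion
\[
R_{n+1}\le R_n\big(1-cR_n^{1/(1+\kappa)}\big),
\]
whose solution is our main theorem.

\begin{theorem}[Rates for Mat\'ern priors]\label{thm:rate}
In either setting of Lemma~\ref{lmm:converse}, every SUR strategy satisfies
\[
R_n\le C\,n^{-1-\kappa}\log^Cn,\qquad n\ge2.
\]
In particular, with exact evaluations the bound holds with $\kappa=\kappa^*$ if $\nu<1$ or $d\ge2\nu+1$, and with $\kappa=1$ in all other cases.
\end{theorem}

No initial design or forced exploration is required.

\subsection{Optimality}

\begin{theorem}[Lower bounds for Mat\'ern priors]\label{thm:lower}
Grant Assumption~\ref{ass:matern}. Suppose that $\beta<d$, that $\nu\ne1$, and that the density of $\mu$ is bounded away from zero. With or without derivatives, every strategy satisfies
\[
R_n\ge c\,n^{-1-\kappa^*},\qquad n\ge2,
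\]
and every non-adaptive strategy satisfies $R_n\ge c\,n^{-1-(2\nu-\beta)/d}$. For $\nu=1$, both bounds hold with an additional factor $(\log n)^{-1/2}$.
\end{theorem}

Hence SUR with exact evaluations has the optimal exponent for $\nu=1/2$ in every dimension, for $\nu=3/2$ when $d\ge4$, and for $\nu=5/2$ when $d\ge6$. For example, for the Ornstein--Uhlenbeck process ($d=1$, $\nu=1/2$), Monte Carlo has rate $n^{-1}$, no fixed design improves on $n^{-3/2}$, and SUR attains $n^{-3}$ up to logarithms. When $\nu\ge1$, $d<2\nu+1$, and only function values are observed, our upper bound $n^{-2}$ has no matching lower bound.

\section{Beyond exact evaluations}\label{sec:noise}

With noise, the label $Y(x)$ is no longer a function of the observation, and Lemma~\ref{lmm:gain} does not apply. Approximating the label by a polynomial in $\xi(x)$ still gives a rate.

\begin{theorem}[Rate with noisy evaluations]\label{thm:noise}
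Consider a Gaussian prior with $\sigma_0>0$ everywhere and $\Lambda\coloneqq\int\rho_0\,d\mu<\infty$. With noisy evaluations, every SUR strategy satisfies
\[
R_n\le\tau\Lambda\sqrt{\frac{2}{\log n}}+\frac{1}{2\sqrt\theta\,n^{1/4}},\qquad n\ge2.
\]
\end{theorem}

If $\sigma_0\equiv1$, then $\Lambda\le1$, so the bound is uniform over such priors. Its order cannot be improved, and the slow rate is due to the strategy.

\begin{theorem}[Lower bound with noisy evaluations]\label{thm:noise_lower}
Let $\tau=1$ and $T=0$. There is $c>0$, depending only on $\theta$, such that the following hold.
\begin{enumerate}
\item[(i)] For each $n\ge16$, there are $(\calX,\mu)$ and a Gaussian prior with $\sigma_0\equiv1$ for which every SUR strategy has $R_n\ge c/\sqrt{\log n}$.
\item[(ii)] There is a single such problem for which every SUR strategy has $R_n\ge c/(\sqrt{\log n}\,(\log\log n)^4)$ for all $n\ge16$.
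\end{enumerate}
In both cases, a non-adaptive design of size $n$ has $R_n\le n^{-1/2}$.
\end{theorem}

In these examples, $\alpha$ depends on some Gaussian coordinates through rapidly oscillating functions. Many evaluations of such a coordinate are informative, but the first is almost worthless, and the greedy rule does not make it.

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case rate of greedy variance reduction for estimating a probability, with and without noise. With exact evaluations it dominates Monte Carlo under every prior, and it is polynomially faster under every Mat\'ern prior. Two questions about Mat\'ern priors are not settled here. The first is the exact exponent from function values alone when $\nu\ge1$ and $d<2\nu+1$. The second is the rate under noise, since the priors in Theorem~\ref{thm:noise_lower} are not Mat\'ern.

\appendix
\numberwithin{equation}{section}
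\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

We first collect some tools, and then prove the results in the order in which they were stated. We write $\|\cdot\|_q$ for the $L^q(\PP)$ norm and $|\cdot|$ for the maximum norm on $\R^d$.

\section{Preliminaries}

\subsection{Gaussian preliminaries}

For a Gaussian prior with $\sigma_0>0$, we have
\begin{equation}\label{eq:basic}
s_n^2\le2\sigma_n\rho_n,\qquad\E\rho_n(x)\le\rho_0(x).
\end{equation}
The first bound is $\Phi(t)\Phi(-t)\le\frac12e^{-t^2/2}\le2\phi(t)$. The second is Fatou's lemma applied to $\PP_n(|\xi(x)-T|\le r)/(2r)$ as $r\to0$.

For the rest of this section, grant Assumption~\ref{ass:matern} and suppose there is no noise. Let $(\calH,\|\cdot\|)$ be the reproducing kernel Hilbert space of $k_0$. Then $k_n$ is the reproducing kernel of the subspace $\calH_n$ on which all observed functionals vanish. We use two consequences.

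First, for every $f\in\calH_n$,
\begin{equation}\label{eq:stein}
\int\rho_nf\,d\mu\le\|f\|\sqrt{V_n}.
\end{equation}
Indeed, under $\PP_n$ there is a variable $\zeta$, jointly Gaussian with $\xi$, with variance $\|f\|^2$ and $\Cov_n(\xi(x),\zeta)=f(x)$. Regressing $\zeta$ on $\xi(x)$ gives $\Cov_n(Y(x),\zeta)=\rho_n(x)f(x)$. The left side of \eqref{eq:stein} is thus $\Cov_n(\alpha,\zeta)$, and the Cauchy--Schwarz inequality applies.

Second, suppose that finitely many $g_j\in\calH_n$ satisfy
\begin{equation}\label{eq:bessel}
\Big\|\sum_ja_jg_j\Big\|^2\le\frac12\sum_ja_j^2\quad\text{for all real }a_j.
\end{equation}
By duality, $\sum_j\langle f,g_j\rangle^2\le\frac12\|f\|^2$ on $\calH_n$, so $\frac12k_n-\sum_jg_j\otimes g_j$ is positive semidefinite. Under $\PP_n$ we may therefore represent the field, in law, as
\begin{equation}\label{eq:split}
\xi=\xi'+\sum_j\zeta_jg_j.
\end{equation}
Here the $\zeta_j$ are independent standard normal variables, and $\xi'$ is an independent Gaussian field whose covariance lies between $k_n/2$ and $k_n$ in the semidefinite order.

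\subsection{Mat\'ern preliminaries}

The space $\calH$ is the Sobolev space $H^\gamma(\R^d)$, $\gamma\coloneqq\nu+d/2$, with an equivalent norm. It satisfies $\|fg\|\le C\|f\|\|g\|$. It embeds in the bounded continuous functions, and in the H\"older space $C^\nu$ if $\nu$ is not an integer. Moreover,
\begin{equation}\label{eq:local}
\|f((\cdot-z)/h)\|\le Ch^{-\nu}\|f\|\quad(0<h\le1),\qquad\Big\|\sum_jf_j\Big\|^2\le C\sum_j\|f_j\|^2,
\end{equation}
where the second bound requires that each point lie in at most $2^d$ of the supports. The first bound is a change of variables in the Fourier integral. The second holds because each integrand in the Sobolev--Slobodeckij norm has at most $2^{d+1}$ non-zero summands.

Fix a smooth $\psi:\R^d\to[0,1]$ that has compact support in $(-1,1)^d$ and equals one on $[-\frac12,\frac12]^d$. For a cube $Q$ with center $z_Q$ and side $h_Q\le1$, let $Q^*$ be the concentric open cube of side $2h_Q$, and put
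\[
\psi_Q\coloneqq\psi((\cdot-z_Q)/h_Q),\qquad g_Q\coloneqq c_0h_Q^\nu\psi_Q.
\]
By \eqref{eq:local}, we can fix $c_0>0$ so that the $g_Q$ satisfy \eqref{eq:bessel} whenever the $Q^*$ are disjoint. If $Q^*$ contains no design point, then $g_Q\in\calH_n$.

Let $w(h)\coloneqq h^\beta$ if $\nu\ne1$, and $w(h)\coloneqq h\sqrt{\log(e/h)}$ if $\nu=1$. The Mat\'ern covariance is positive, and on $\calX$ we have $c|x-y|^\beta\le\sd(\xi(x)-\xi(y))\le Cw(|x-y|)$ \citep[Chapter 2]{stein1999}. Hence
\begin{equation}\label{eq:density}
\text{the density of }(\xi(x),\xi(y))\text{ is at most }C|x-y|^{-\beta}.
\end{equation}
Dudley's bound and the Borell--TIS inequality \citep{adler2007} show that the oscillation of $\xi$ on a cube $Q\subset\calX$ satisfies
\begin{equation}\label{eq:osc}
\E\osc_Q\xi\le Cw(h_Q),\qquad\PP\big(\osc_Q\xi>CLw(h_Q)\big)\le e^{-L^2/2}\quad(L\ge1).
\end{equation}

\begin{lemma}[Occupation bounds]\label{lmm:occupation}
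Let $O(r)$ be the Lebesgue measure of $\{x\in\calX:|\xi(x)-T|\le r\}$. Then $\E O(r)^2\le Cr^2\log(2+1/r)$. If $\nu<d$, then $\E O(r)^q\le q!\,(Cr)^q$ for all integers $q\ge1$, and consequently $\PP(O(r)>2Cry)\le2e^{-y}$ for all $y>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:density}, two points $x,y$ both lie in the set with probability at most $C\min\{r,r^2/|x-y|\}$. Integrating gives the first claim.

For the second, take distinct $x_1,\dots,x_q\in\calX$ and let $h_i\coloneqq\min_{j<i}|x_i-x_j|$, with $h_1\coloneqq1$. The bump $g_Q$ with center $x_i$ and side $h_i$ vanishes at the earlier points. The conditional standard deviation of $\xi(x_i)$ given the earlier values is thus at least $ch_i^\nu$, and all $q$ points lie in the set with probability at most $\prod_iCrh_i^{-\nu}$. Since $\nu<d$, we have $\int h_i^{-\nu}dx_i\le Ci$. Integrating over $x_q,\dots,x_1$ in turn gives the moment bound. It follows that $\E\exp(O(r)/(2Cr))\le2$, which gives the tail bound.
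\end{proof}

\section{Main results}

\subsection{Oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Run the Monte Carlo rule once with fresh randomness. Since $\E(a^*\mid\xi,\calF_n)=\alpha$,
\[
\E[(\alpha-\hat\alpha_n)(a^*-\hat\alpha_n)]=R_n,\qquad\E(a^*-\hat\alpha_n)^2=R_n+M.
\]
In the first expectation we may replace $\alpha$ by $\tilde\alpha\coloneqq\E(\alpha\mid\calF_n,X^*,Z(X^*))$. As $X^*$ is independent of $(\xi,\calF_n)$, identity \eqref{eq:recursion} gives
\[
\E(\tilde\alpha-\hat\alpha_n)^2=\E\int G_n\,dq\le(R_n-R_{n+1})/\theta.
\]
By the Cauchy--Schwarz inequality, $\theta R_n^2\le(R_n-R_{n+1})(R_n+M)$. If $R_{n+1}>0$, this rearranges to
\[
\frac1{R_{n+1}}\ge\frac1{R_n}+\frac{\theta}{M+(1-\theta)R_n}.
\]
Use $R_n\le R_0$ and sum over the steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For crude Monte Carlo, $R_0+M=\E\alpha-(\E\alpha)^2\le1/4$. Theorem~\ref{thm:oracle} and the Cauchy--Schwarz inequality give
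\[
\frac1{R_n}\ge\frac1{R_0}+\frac nM\ge\frac{(1+\sqrt n)^2}{R_0+M}\ge4(1+\sqrt n)^2.
\]
For the converse we use the least favorable prior of \citet{hodges1950}. Let $\mu$ be uniform on $N>n$ points, and draw $p\sim\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$. Given $p$, let the values $\xi(x)$ be independent, equal to $T+1$ with probability $p$ and to $T-1$ otherwise. We may assume that a strategy evaluates $n$ distinct points. Then
\[
R_n\ge\E\Var_n\big(\E(\alpha\mid\calF_n,p)\big)=(1-n/N)^2\,\E\Var_n(p)=\frac{(1-n/N)^2}{4(1+\sqrt n)^2},
\]
and we let $N\to\infty$. Finally, take $2n$ points with independent $N(T,1)$ values. At least $n$ labels are unobserved, so $R_n\ge n/(4(2n)^2)=1/(16n)$.
\end{proof}

\subsection{Variance gain}

\begin{proof}[Proof of Lemma~\ref{lmm:gain}]
By Fubini's theorem,
\begin{equation}\label{eq:average}
V_n=\int\Cov_n(\alpha,Y(x))\,d\mu(x).
\end{equation}
Since $Y(x)$ is a function of $Z(x)$, we may replace $\alpha$ in the covariance by $\E(\alpha\mid\calF_n,Z(x))$. The integrand is then at most $\sqrt{G_n(x)}\,s_n(x)$, so $V_n\le\sqrt{G_n(X_{n+1})/\theta}\;S_n$. Take expectations, and apply the Cauchy--Schwarz inequality and \eqref{eq:recursion}.
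\end{proof}

\subsection{Label uncertainty}

We prove Lemma~\ref{lmm:converse} separately in the two settings, after some common preparation. Fix $n\ge1$ and put
\[
\varepsilon\coloneqq R_n\in(0,1/4],\qquad L\coloneqq A\sqrt{\log(1/\varepsilon)},\qquad r_*\coloneqq\varepsilon^{\kappa/(2+2\kappa)}\ge\varepsilon,
\]
where $A\ge2$ is a large constant. In this subsection, $a\lesssim b$ means $a\le CL^Cb$. Our goal is $\|S_n\|_2\lesssim r_*$.

Define the undecided region
\[
\calU\coloneqq\{x\in\calX:\sigma_n(x)>0,\ |m_n(x)-T|\le L\sigma_n(x)\}.
\]
Outside $\calU$ we have $s_n\le e^{-L^2/4}\le\varepsilon$, so it suffices to bound the integral of $s_n$ over $\calU$. Let $\mu_r\coloneqq\mu(\calU\cap\{\sigma_n\le r\})$, and let $N_h$ be the number of dyadic subcubes of $\calX$ of side $h$ that meet $\calU\cap\{\sigma_n\le C_1h^\nu\}$. The constant $C_1\ge1$ is specified below and does not depend on $A$.

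\begin{lemma}[Size of the undecided region]\label{lmm:count}
Let $r\ge\varepsilon$, and let $h\le1$ be dyadic with $C_1h^\nu\ge\varepsilon$. Then $\|\mu_r\|_2\lesssim r$. If $\nu<d$ and $A$ is large enough, then also $\|\mu_r\|_4\lesssim r$ and
\[
N_h\le CL^4h^{\beta-d}+N_h',\qquad\text{where }\|N_h'\|_2\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
If $x\in\calU$ and $\sigma_n(x)\le r$, then $\PP_n(|\xi(x)-T|\le2Lr)\ge1/2$. Hence $\mu_r\le C\,\E_nO(2Lr)$, and the bounds on $\mu_r$ follow from Jensen's inequality and Lemma~\ref{lmm:occupation}.

For the same reason $N_h\le2\,\E_n\tilde N$, where $\tilde N$ counts the cubes of side $h$ on which $|\xi-T|\le2LC_1h^\nu$ somewhere. In the stated range, $w(h)\le CLh^\beta$. By \eqref{eq:osc} and Lemma~\ref{lmm:occupation}, there is an event $B$ of probability at most $(h^{-d}+2)e^{-L^2/2}$ outside of which every counted cube lies in $\{|\xi-T|\le C'L^2h^\beta\}$ and $O(C'L^2h^\beta)\le CL^4h^\beta$. Outside $B$, comparing volumes gives $\tilde N\le CL^4h^{\beta-d}$. We may thus take $N_h'\coloneqq2h^{-d}\PP_n(B)$. Its $L^2$ norm is at most $Ch^{-3d/2}\varepsilon^{A^2/4}$, which is at most $C\varepsilon$ for large $A$.
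\end{proof}

\subsubsection{Exact evaluations}

\begin{lemma}[Decomposition of the posterior variance]\label{lmm:squares}
For any finite design with exact evaluations, there are non-negative functions $F_Q\in\calH_n$, indexed by the dyadic subcubes of $\calX$, such that $F_Q$ is supported in $Q^*$ and $\|F_Q\|\le Ch_Q^\nu$. For every dyadic $h\le1$ and $x\in\calX$, they satisfy
\begin{equation}\label{eq:squares}
\sigma_n^2(x)\le\sum_{Q\ni x,\ h_Q\ge h}F_Q(x)+C_2h^{2\nu}.
\end{equation}
The constants do not depend on the design.
\end{lemma}

\begin{proof}
Say that $f$ has vanishing moments on $Q$ if $\int_QfP\,dx=0$ for all polynomials $P$ of degree at most $\gamma$. We claim that if $f$ has this property and $\|f\|\le1$, then for each dyadic child $Q'$ of $Q$,
\begin{equation}\label{eq:claim}
\sup_Q|f|\le Ch_Q^\nu,\qquad\|(\psi_{Q'}f)^2\|\le Ch_Q^\nu.
\end{equation}
To see this, put $g(y)\coloneqq h_Q^{-\nu}f(z_Q+h_Qy)$ and $D\coloneqq(-1,1)^d$. This rescaling preserves the Sobolev seminorm of order $\gamma$ on $\R^d$. By the Bramble--Hilbert lemma, which also holds for fractional orders \citep{dupont1980}, there is a polynomial $P$ of degree at most $\gamma$ with $\|g-P\|_{H^\gamma(D)}\le C|g|_{H^\gamma(D)}\le C$. Since $g$ is orthogonal to $P$ on $[-\frac12,\frac12]^d$, the $L^2$ norm of $P$ on that cube is at most that of $g-P$. All norms on these polynomials are equivalent, so $\|g\|_{H^\gamma(D)}\le C$.

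Sobolev embedding now gives the first bound in \eqref{eq:claim}. In the new coordinates, $\psi_{Q'}$ becomes one of $2^d$ fixed smooth functions $\tilde\psi$ with compact support in $D$. Hence $\|(\tilde\psi g)^2\|\le C\|\tilde\psi g\|^2\le C$. Undoing the rescaling with \eqref{eq:local} gives $\|(\psi_{Q'}f)^2\|\le Ch_Q^{2\nu}h_Q^{-\nu}$, which is the second bound.

Now let $E_Q$ be the subspace of functions in $\calH_n$ with vanishing moments on $Q$ and on each of its ancestors. Let $E_Q^+$ be the corresponding subspace for the parent of $Q$, with $E_\calX^+\coloneqq\calH_n$. The orthogonal complement of $E_Q$ in $E_Q^+$ has dimension at most $C$. Choose an orthonormal basis $(f_{Q,j})_j$ of this complement, and define
\[
F_Q\coloneqq\sum_j(\psi_Qf_{Q,j})^2.
\]
This function vanishes on the design, so it lies in $\calH_n$. Its norm is at most $Ch_Q^\nu$, by \eqref{eq:claim} applied to the parent, or by the product inequality when $Q=\calX$.

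Finally, let $Q_0$ be a cube of side $h$ containing $x$. The space $\calH_n$ is the orthogonal sum of $E_{Q_0}$ and the complements attached to $Q_0$ and its ancestors. Reproducing kernels add over orthogonal sums, and $\psi_Q(x)=1$ for these cubes, so
\[
\sigma_n^2(x)=\sum_{Q\supseteq Q_0}F_Q(x)+\sup\{f(x)^2:f\in E_{Q_0},\ \|f\|\le1\}.
\]
The last term is at most $C_2h^{2\nu}$ by \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:converse} in setting (a)]
By Lemma~\ref{lmm:count}, the set $\calU\cap\{\sigma_n\le r_*\}$ contributes $\lesssim r_*$ to $\|S_n\|_2$. Since $\sigma_n\le\sigma_0\le C$, the rest of $\calU$ is covered by at most $CL^2$ sets
\[
\calU_r\coloneqq\calU\cap\{r/2<\sigma_n\le r\},\qquad r=2r_*,4r_*,\dots,\quad r\le C.
\]
It suffices to prove that $\E(\int_{\calU_r}s_n\,d\mu)^2\lesssim r_*^2$ for each of them.

Let $h_r\le1$ be the largest dyadic side with $C_2h_r^{2\nu}\le r^2/8$. Then $r\le C_1h_r^\nu$ for a suitable constant $C_1$. On $\calU_r$, the last term of \eqref{eq:squares} with $h=h_r$ is at most $\sigma_n^2/2$. Therefore
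\[
\sigma_n^2\le2\sum_{h\ge h_r}f_h\quad\text{on }\calU_r,
\]
where $f_h$ is the sum of the $F_Q$ over the cubes of side $h$ that meet $\calU_r$. There are at most $N_h$ such cubes, so $\|f_h\|\le Ch^\nu\sqrt{N_h}$ by \eqref{eq:local}. Since $f_h\in\calH_n$ is non-negative everywhere, \eqref{eq:stein} gives
\[
\int_{\calU_r}\rho_n\sigma_n^2\,d\mu\le2\sum_{h\ge h_r}\int\rho_nf_h\,d\mu\le C\sqrt{V_n}\sum_{h\ge h_r}h^\nu\sqrt{N_h}.
\]
By \eqref{eq:basic}, $s_n^2\le4\rho_n\sigma_n^2/r$ on $\calU_r$. Applying the Cauchy--Schwarz inequality, first for $\mu$ and then for $\PP$, we obtain
\begin{equation}\label{eq:level}
\E\Big(\int_{\calU_r}s_n\,d\mu\Big)^2\le C\sqrt\varepsilon\sum_{h\ge h_r}h^\nu\Big\|\frac{\mu_r}{r}\sqrt{N_h}\Big\|_2.
\end{equation}
The sum has at most $CL^2$ terms.

If $\nu\ge d/2$, then $\kappa=1$. The trivial bound $N_h\le h^{-d}$ and Lemma~\ref{lmm:count} show that \eqref{eq:level} is $\lesssim\sqrt\varepsilon=r_*^2$.

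If $\nu<d/2$, then Lemma~\ref{lmm:count} bounds the term of index $h$ by
\[
h^\nu\,\|\mu_r/r\|_4\,\|N_h\|_2^{1/2}\lesssim h^{\nu-(d-\beta)/2}=(h^\nu)^{1-1/\kappa^*}.
\]
When $\kappa^*\ge1$, we again get $\sqrt\varepsilon=r_*^2$. When $\kappa=\kappa^*<1$, we use $h^\nu\ge r_*/C_1$ and $\sqrt\varepsilon=r_*^{1+1/\kappa}$ to bound \eqref{eq:level} by $\lesssim r_*^{1+1/\kappa}r_*^{1-1/\kappa}=r_*^2$.
\end{proof}

\subsubsection{Evaluations with derivatives}

\begin{proof}[Proof of Lemma~\ref{lmm:converse} in setting (b)]
For dyadic $h\le1/4$, let $\calQ_h$ be the set of dyadic cubes of side $h$ that contain a point whose distance to the design, in the maximum norm, lies in $(2h,4h]$. These cubes cover $\calX$ except for the design. For $Q\in\calQ_h$, the cube $Q^*$ contains no design point, and some design point $x_0$ is within $5h$ of all of $Q$.

If $f\in\calH_n$ and $\|f\|\le1$, then $f$ has bounded $C^\nu$ norm and its Taylor polynomial of degree $\lfloor\nu\rfloor$ at $x_0$ is zero. Applying Taylor's theorem and taking the supremum over such $f$ gives, for a suitable $C_1$,
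\begin{equation}\label{eq:taylor}
\sigma_n(x)\le C_1h^\nu,\qquad\sd_n(\xi(x)-\xi(y))\le C_1h^\nu(|x-y|/h)^\beta\qquad(x,y\in Q).
\end{equation}
Put $a_Q\coloneqq\int_{Q\cap\calU}s_n\,d\mu$. We will show that
\begin{equation}\label{eq:diagonal}
\sum_{Q\in\calQ_h}a_Q^2\lesssim V_n+\varepsilon.
\end{equation}
We compare both sides with the variables
\[
W_Q\coloneqq\mu\{x\in Q:|\xi(x)-T|\le3\eta\},\qquad\eta\coloneqq c_0h^\nu/(4L).
\]

\emph{Upper bound on $W_Q$.} Split $\calQ_h$ into $2^d$ families, in each of which the $Q^*$ are disjoint. Fix a family and use \eqref{eq:split} with its bumps $g_Q$. Given $\xi'$, the target is a constant plus the sum of the independent variables $\alpha_Q(\zeta_Q)$, where
\begin{equation}\label{eq:alphaQ}
\alpha_Q(z)\coloneqq\mu\{x\in Q^*:\xi'(x)+zg_Q(x)>T\}
\end{equation}
is non-decreasing. Hence $V_n\ge\sum_Q\E_nv_Q$, where $v_Q$ is the variance of $\alpha_Q(\zeta_Q)$ given $\xi'$.

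Changing $\zeta_Q$ by $1/L$ changes $\xi$ by $4\eta$ on $Q$, so $W_Q\le\alpha_Q(\zeta_Q+1/L)-\alpha_Q(\zeta_Q-1/L)$. Also, $\phi(z)\le e^{3/2}\phi(z\pm1/L)$ for $|z|\le L$. Centering both terms at the conditional mean of $\alpha_Q(\zeta_Q)$ therefore gives
\[
\E_n\big[W_Q^2\,\mathbf 1(|\zeta_Q|\le L)\big]\le4e^{3/2}\,\E_nv_Q.
\]
Using $W_Q\le\mu(Q)$ when $|\zeta_Q|>L$, and summing over cubes and families, we find that
\begin{equation}\label{eq:Wupper}
\sum_{Q\in\calQ_h}\E_nW_Q^2\le CV_n+2e^{-L^2/2}.
\end{equation}

\emph{Lower bound on $W_Q$.} On $Q\cap\calU$, the mean $m_n$ ranges over an interval of length at most $2LC_1h^\nu$. By \eqref{eq:taylor}, we can partition $Q\cap\calU$ into at most $CL^{2+2d/\beta}$ classes so that any $x,y$ in the same class satisfy $|m_n(x)-m_n(y)|\le\eta$ and $\sd_n(\xi(x)-\xi(y))\le\eta/L$. For such a pair,
\[
\PP_n\big(|\xi(x)-T|\le3\eta,\ |\xi(y)-T|\le3\eta\big)\ge\PP_n(|\xi(x)-T|\le\eta)-2e^{-L^2/2}.
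\]
For $b\le1$, the standard normal mass of $[t-b,t+b]$ is at least $b\phi(t)$. Taking $b=\min\{\eta/\sigma_n(x),1\}\ge c/L$ and using \eqref{eq:basic}, we see that the probability on the right is at least $cs_n^2(x)/L$. The same holds with $x$ and $y$ exchanged, so the left side is at least $cs_n(x)s_n(y)/L-2e^{-L^2/2}$. Integrating over pairs in the same class, and applying the Cauchy--Schwarz inequality across classes, gives
\[
a_Q^2\lesssim\E_nW_Q^2+e^{-L^2/2}\mu(Q)^2.
\]
Together with \eqref{eq:Wupper}, this proves \eqref{eq:diagonal}.

\emph{Summation over scales.} By \eqref{eq:taylor}, the cubes with $h^\nu<r_*$ together contribute at most $\|\mu_{C_1r_*}\|_2\lesssim r_*$ to $\|S_n\|_2$. At most $CL^2$ sides $h$ remain. For each, at most $N_h$ of the $a_Q$ are non-zero. By \eqref{eq:diagonal}, Lemma~\ref{lmm:count}, and $V_n\le1$,
\[
\E\Big(\sum_{Q\in\calQ_h}a_Q\Big)^2\lesssim\E[N_h(V_n+\varepsilon)]\lesssim h^{\beta-d}\varepsilon\le r_*^{-2/\kappa}\varepsilon=r_*^2.\qedhere
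\]
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume that $R_n\ge n^{-1-\kappa}$, so that $\log(1/R_i)\le C\log n$ for $i\le n$. With $b\coloneqq1/(1+\kappa)$, Lemmas~\ref{lmm:gain} and \ref{lmm:converse} give $R_i-R_{i+1}\ge cR_i^{1+b}/\log^Cn$ for $1\le i<n$. By convexity of $x\mapsto x^{-b}$,
\[
R_{i+1}^{-b}-R_i^{-b}\ge bR_i^{-1-b}(R_i-R_{i+1})\ge c/\log^Cn.
\]
Summing gives $R_n^{-b}\ge c(n-1)/\log^Cn$, which is the stated bound. For the last assertion, the case $\nu<1$ falls under setting (b). For $\nu\ge1$, we have $\kappa^*\le1$ exactly when $d\ge2\nu+1$.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=1/(2m)$ for a positive integer $m$, and take the $m^d$ cubes $Q$ of side $h$ whose doubles $Q^*$ tile $\calX$. Represent the prior as in \eqref{eq:split}, using their bumps. Reveal $\xi'$ to the strategy at the outset, and reveal $\zeta_Q$ whenever it evaluates in $Q^*$. This determines all its observations and can only lower the risk. At most $n$ cubes are visited, and the other $\zeta_Q$ remain independent standard normal variables given what was revealed.

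Let $u_Q$ be the Lebesgue measure of $\{x\in Q:|\xi'(x)-T|<c_0h^\nu\}$. The function \eqref{eq:alphaQ} satisfies $\alpha_Q(1)-\alpha_Q(-1)\ge cu_Q$, so $\alpha_Q(\zeta_Q)$ has conditional variance at least $cu_Q^2$. Thus
\begin{equation}\label{eq:unvisited}
R_n\ge c\,\E\sum_{Q\text{ unvisited}}u_Q^2.
\end{equation}
The covariance of $\xi'$ lies between $k_0/2$ and $k_0$, so $\xi'$ also satisfies \eqref{eq:density} and \eqref{eq:osc}. Since $\beta<d$,
\[
\E\sum_Qu_Q\ge ch^\nu,\qquad\E\Big(\sum_Qu_Q\Big)^2\le Ch^{2\nu},\qquad\E\sum_Qu_Q^2\le Ch^{2\nu+d-\beta}.
\]
The space $\calH$ contains a function equal to one on $\calX$. On $\calX$, we can therefore write $\xi'=\xi''+c\zeta$, with $\zeta$ standard normal and independent of $\xi''$. Conditioning on $\xi''$ gives $\PP(u_Q>0)\le C(h^\nu+\E\osc_Q\xi')\le Cw(h)$.

By the Paley--Zygmund and Markov inequalities, there is an event of probability at least $c$ on which
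\[
\sum_Qu_Q\ge c'h^\nu,\qquad\sum_Qu_Q^2\le Ch^{2\nu+d-\beta},\qquad\#\{Q:u_Q>0\}\le Ch^{-d}w(h).
\]
On this event, the visited cubes contribute at most $(Cnh^{2\nu+d-\beta})^{1/2}$ to the first sum. Choose $h$ of order $n^{-1/(d-\beta)}$, with a constant small enough that this is at most $c'h^\nu/2$. The Cauchy--Schwarz inequality and \eqref{eq:unvisited} then give
\begin{equation}\label{eq:lowerfinal}
R_n\ge c\,h^{2\nu+d}/w(h),
\end{equation}
which is the first bound.

For a non-adaptive strategy, condition on the seed and take $m=\lceil(2n)^{1/d}\rceil$. At least half of the cubes are then unvisited, and they are known in advance. Restricting all sums to them gives \eqref{eq:lowerfinal} with $h$ of order $n^{-1/d}$.
\end{proof}

\section{Beyond exact evaluations}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix a time $i$ and a point $x$, and let $W$ and $t$ be $\xi(x)$ and $T$ standardized under $\PP_i$. Let $b_j$ and $c_j$, $j\ge1$, be the coefficients of $\E_i(\alpha\mid W)$ and $Y(x)$ in the orthonormal Hermite basis. Then
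\[
\Cov_i(\alpha,Y(x))=\sum_jb_jc_j,\qquad\sum_jb_j^2\le V_i,\qquad\sum_jc_j^2\le\frac14.
\]
The squared correlation between $W$ and $Z(x)$ is $e^{-a}$, where $a\coloneqq\log(1+\tau^2/\sigma_i^2(x))$. Since $\alpha$ and $Z(x)$ are independent given $W$, Mehler's formula gives $G_i(x)=\sum_je^{-aj}b_j^2$.

Let $\ell>0$ and $\lambda\coloneqq e^{-a/\ell}$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at its corner. Hence
\[
\sum_jc_j^2(1-\lambda^j)=\int_\lambda^1\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\frac{\phi(t)\arccos\lambda}{\sqrt{2\pi}}\le\phi(t)\sqrt{\frac{a}{\pi\ell}},
\]
where we used $\arccos(e^{-y})\le\sqrt{2y}$. For $j>\ell/a$, we have $1-\lambda^j\ge1-1/e\ge1/\sqrt\pi$. As $\sqrt a\le\tau/\sigma_i(x)$, it follows that $\sum_{j>\ell/a}c_j^2\le\tau\rho_i(x)/\sqrt\ell$. Splitting the covariance at $j=\ell/a$ now yields
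\[
\Cov_i(\alpha,Y(x))\le\frac12e^{\ell/2}\sqrt{G_i(x)}+\frac12V_i+\frac{\tau\rho_i(x)}{2\sqrt\ell}.
\]
Insert this into \eqref{eq:average}, which holds for any observation model, and take expectations. By \eqref{eq:basic}, \eqref{eq:recursion}, and Jensen's inequality,
\[
R_i\le e^{\ell/2}\sqrt{(R_i-R_{i+1})/\theta}+\tau\Lambda/\sqrt\ell.
\]
Since $R_0\le1/4$, some $i<n$ has $R_i-R_{i+1}\le1/(4n)$. Take $\ell=\frac12\log n$ and use $R_n\le R_i$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:noise_lower}]
We use band-limited functions, as is customary in lower bounds for deconvolution. Fix a real Schwartz function $f$ with $\int|f'|=1$ whose Fourier transform is supported in $\{1\le|\omega|\le2\}$. Put $f_k(u)\coloneqq f(2^ku)$ for $k\ge1$, and $f_0\coloneqq\Phi$. Let $(p_k)_{k\ge0}$ be a probability vector with $p_0=1/2$, and let $W_0,W_1,\dots$ be independent standard normal variables. Define
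\[
\calX\coloneqq\{0,1,\dots\}\times\{-1,1\}\times\R,\qquad\xi(k,e,u)\coloneqq e\,(W_k-u).
\]
Under $\mu$, draw $k$ from $(p_k)$, draw $u$ with density $|f_k'|$, and let $e$ be the sign of $f_k'(u)$. Then $\sigma_0\equiv1$, and the fundamental theorem of calculus gives
\[
\alpha=\text{constant}+\sum_{k\ge0}p_kf_k(W_k).
\]
An evaluation amounts to observing one $W_k$ with standard normal noise, so the coordinates remain independent under the posterior.

Suppose that coordinate $k\ge1$ has not been evaluated. After one evaluation, its posterior would be normal with variance $1/2$. By Fourier inversion, the mean of $f_k$ under any such law is at most $C\exp(-4^k/4)$ in absolute value. The gain of this coordinate is therefore at most $C\exp(-4^k/2)$. Its contribution to the posterior variance is
\[
p_k^2\Var(f_k(W_k))\ge c\,p_k^2\,2^{-k},
\]
because $2^k\Var(f_k(W_k))$ is positive and converges to $\phi(0)\int f^2$.

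Draw all potential observations of $W_0$ in advance. The successive posterior means of $W_0$ form a centered martingale with second moment at most one. By Doob's inequality, they all lie in $[-2,2]$ on an event $E$ of probability at least $3/4$. At any time $i<n$, the posterior variance $v$ of $W_0$ lies in $[1/n,1]$. On $E$, Gaussian integration by parts shows that the gain of coordinate $0$ is at least
\[
\frac{\Cov_i(\alpha,W_0)^2}{1+v}=\frac{(v\,\E_i\phi(W_0))^2}{4(1+v)}\ge\frac{c}{n^2}.
\]
Let $k_n$ be the smallest $k\ge1$ with $C\exp(-4^k/2)<\theta c/n^2$, so that $2^{k_n}\le C\sqrt{\log n}$. None of these constants depends on $(p_k)$. On $E$, a SUR strategy does not evaluate coordinate $k_n$ during its first $n$ steps. Hence
\[
R_n\ge c\,p_{k_n}^2/\sqrt{\log n}.
\]
Taking $p_{k_n}=1/2$ proves (i). Taking $p_k=3/(\pi k)^2$ for all $k\ge1$ proves (ii).

Finally, consider the design that evaluates coordinate $k$ exactly $\lfloor p_kn\rfloor$ times. For $p_k>0$, the posterior standard deviation of $W_k$ is at most $(p_kn)^{-1/2}$. By \eqref{eq:basic}, $\E s_n^2\le(p_kn)^{-1/2}$ at every point with first coordinate $k$. Up to a constant, $f_k(W_k)$ is an average of the labels at such points, so its expected posterior variance obeys the same bound. By independence, $R_n\le\sum_kp_k^{3/2}n^{-1/2}\le n^{-1/2}$.
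\end{proof}

\end{document}
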